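# Optimal Qualification Values in CLP with Distance-Based Proximity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the scheme SQCLP, the least model of a program records every qualification value with which an atom can be proved, and it need not contain a best one. We ask which numbers occur as the optimum of these values. We answer this for the instance that has real arithmetic as its constraint domain, costs as qualification values, and the distance $|x-y|$ as proximity between numbers. For finite programs and ground atoms with rational data, the finite optimal costs are exactly the nonnegative upper semicomputable reals. For programs with bounded variables and without thresholds or data constructors, they are exactly the nonnegative reals computable to $n$ bits in time $2^{O(n)}$. Within this class, linear recursion yields exactly those computable in nondeterministic linear space, and predicates of arity at most one yield exactly the algebraic ones. The same construction characterizes the critical noise levels for reachability between rational points under continuous rational piecewise affine maps of cubes of arbitrary dimension.

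## 1 Introduction

Logic programming languages for uncertain reasoning attach a value to each provable atom. In the quantitative programs of van Emden (1986), this value comes from attenuation factors in the clauses. The best value of a provable ground atom under a finite program is a product of such factors, and some proof attains it. In similarity-based programming (Sessa 2002), the value comes from matching different symbols against each other.

The scheme SQCLP of Rodríguez-Artalejo and Romero-Díaz (2010), implemented by Caballero et al. (2014), combines both mechanisms with constraints. Its proximity relations need not be transitive, and they may relate the basic values of the constraint domain. Hence the distance between real numbers is an admissible proximity relation. A proof of cost $d$ may then move each numerical argument by up to $d$ at every call. The authors also point out, after their Definition 3.1, that an interpretation need not contain an optimal observable for an atom. This suggests a question: *which numbers can the optimum be?*

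A related line of work concerns dynamical systems that are perturbed at every step (Fränzle 1999; Asarin and Bouajjani 2001; Blanc and Bournez 2023). It studies reachability as the perturbation tends to zero or shrinks with the input. Our question corresponds to finding the critical size of the perturbation for one fixed system.

In this paper we determine the optimal costs for four classes of finite programs with rational data, using distance as proximity. Call a program *plain* if it has no thresholds, no data constructors and only bounded variables.

| Programs | The finite costs are exactly the nonnegative reals that are |
|---|---|
| arbitrary | upper semicomputable |
| plain | computable in time $2^{O(n)}$ |
| plain, at most one defined atom per body | computable in nondeterministic space $O(n)$ |
| plain, defined predicates of arity at most one | algebraic |

The main work is to realize every number $r$ in the two middle rows. A program must carry out arbitrarily long computations in finitely many bounded variables, while each variable is disturbed by as much as $r$ at each call. Our programs compute approximations of their own cost and use them to cancel the largest possible disturbance. All remaining errors then have the same sign, and a suitable encoding makes them harmless.

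We use basic notions of CLP and complexity theory without comment. Section 2 fixes the setting and presents a three-clause program of cost $\ln 2$. Section 3 proves the four characterizations and applies them to piecewise affine maps. Section 4 compares the results with earlier work and lists open questions.

## 2 Computational Basis

### 2.1 Distance as a Proximity Relation

We work in $\mathrm{SQCLP}(\mathcal S,\mathcal W,\mathcal R)$. The ground terms of $\mathcal R$ are built from real numbers and data constructors. Its primitive predicates express addition, multiplication and comparisons of reals. The qualification domain $\mathcal W$ is $[0,\infty]$, where smaller values are better and attenuation is addition. All inequalities below refer to the usual numerical order.

We put $\mathcal S(x,y)=|x-y|$ for $x,y\in\mathbb R$. Every other symbol has distance $0$ from itself and $\infty$ from all other symbols. On terms, $\mathcal S$ is the largest distance between corresponding symbols, or $\infty$ if the shapes differ.

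A *program* $\mathcal P$ is a finite set of clauses
$$p(t_1,\dots,t_n)\xleftarrow{\alpha}B_1\sharp w_1,\dots,B_m\sharp w_m .$$
Each $B_j$ is a defined atom, a primitive atom or a flexible equation $t==s$. The attenuation factor $\alpha$ is a nonnegative rational. Each threshold $w_j$ is a nonnegative rational or the symbol ?, which we read as $\infty$. All numerals are rational. We omit $\alpha=0$ and $w_j={?}$.

For a ground atom $A$ and $0\le d<\infty$, we write $\mathcal P\vdash A\sharp d$ if $A\sharp d$ has a finite proof by the following rules. We call $d$ the *level* of the proof.

- **(PA)** $\kappa\sharp d$ holds if $\kappa$ is a true primitive atom.
- **(EA)** $(t==s)\sharp d$ holds if $\mathcal S(t,s)\le d$.
- **(DA)** Take a ground instance of a clause, written as above, with $\alpha\le d$ and $\mathcal S(t_i',t_i)\le d$ for all $i$. Then $p(t_1',\dots,t_n')\sharp d$ follows from the premises $B_j\sharp\min(d-\alpha,w_j)$.

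By induction on proofs, provability is preserved when $d$ increases.

**Proposition 2.1 (Ground proofs suffice).** Let $A$ be a ground defined atom and $\Pi$ a satisfiable set of constraints. The observable $A\sharp d\Leftarrow\Pi$ belongs to the least model of $\mathcal P$ iff $\mathcal P\vdash A\sharp d$.

*Proof.* By Theorem 3.2 of Rodríguez-Artalejo and Romero-Díaz (2010), the least model consists of the defined observables derivable in their calculus SQCHL. Our rules are ground cases of its rules. Conversely, apply a solution of $\Pi$ to all terms of an SQCHL proof. Entailed constraints become true. Distances between terms do not increase, since a variable is at finite distance only from itself. After raising the levels of premises where necessary, we obtain a proof by our rules. ∎

### 2.2 Programs and Costs

**Definition 2.1 (Cost).** A *query* is a ground defined atom $A$ whose numerals are rational. Its *cost* is
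$$\mathrm{cost}_{\mathcal P}(A)=\inf\{d\mid \mathcal P\vdash A\sharp d\}.$$
The *costs of a class of programs* are the finite numbers obtained from its programs and arbitrary queries.

Thus the cost is the least upper bound in $\mathcal W$ of the values that the least model gives to $A$.

**Definition 2.2 (Classes of programs).** A program is:

1. *bounded* if it has no data constructors, and every variable of every clause is confined to a bounded interval by comparisons in the body;
2. *plain* if it is bounded and all its thresholds are ?;
3. *linear* if each body contains at most one defined atom;
4. *monadic* if its defined predicates have arity at most one.

In clause bodies we write polynomial equalities, inequalities and arguments freely. They abbreviate primitive atoms with fresh variables, so they are evaluated exactly. For instance, $X=Y$ stands for $op_+(X,0,Y)$. The fresh variables are polynomials in the original ones. If the original variables are bounded, bounds for the fresh ones can therefore be added without effect.

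**Example 2.1 (A program of cost $\ln 2$).** Consider the following linear plain program, with all displayed variables confined to $[-10,10]$:
$$\begin{aligned}
goal&\leftarrow p(2,-2)\\
p(U,V)&\leftarrow U=Y+Z,\ V=Y-Z,\ Z\ge0,\ Y'=2Y-Z,\\
&\qquad Z'(2+Z)=2Z,\ p(Y'+Z',\,Y'-Z')\\
p(U,V)&\leftarrow U+V\ge4 .
\end{aligned}$$
Let $Y_j$ and $Z_j$ be the half-sum and half-difference of the head arguments at the $j$-th call of $p$. If each call is matched by adding exactly $d$ to both arguments, then $Z_j=2/j$ and $Y_j$ equals
$$y_j=2^j\Big(d-\sum_{1\le i<j}\frac{1}{i\,2^{i}}\Big)-d .$$
For $\ln2<d<1$ we have $y_j>-1$ and $y_j\to\infty$. The first $y_j\ge2$ is less than $5$, so the third clause applies before any bound is violated. Hence $goal\sharp d$ is provable.

Now let $d=\ln 2$, so that $y_j<2$ for all $j$. An arbitrary match adds $d-s'$ and $d-s''$ to the arguments, where $s',s''\ge0$. Compared with adding $d$, this lowers the half-sum by $s=(s'+s'')/2$ and changes the half-difference by at most $s$. Put $D_j=y_j-Y_j$ and $E_j=|Z_j-2/j|$. Then $E_1\le D_1$. The map $Z\mapsto 2Z/(2+Z)$ is 1-Lipschitz for $Z\geq 0$, so with the $s$ of call $j+1$ we get
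$$D_{j+1}\ge 2D_j-E_j+s,\qquad E_{j+1}\le E_j+s .$$
By induction $0\le E_j\le D_j$. Thus $Y_j<2$ throughout, and the third clause never applies. The cost is $\ln 2$, and it is not attained. ∎

### 2.3 Classes of Real Numbers

Write $\mathsf E=\mathrm{DTIME}(2^{O(n)})$, and write $\mathsf{CSL}=\mathrm{NSPACE}(O(n))$ for the context-sensitive languages.

**Definition 2.3 (Computable reals).** A real $r$ is *upper semicomputable* if the set of rationals greater than $r$ is recursively enumerable. For $\mathsf X\in\{\mathsf E,\mathsf{CSL}\}$, it is *$\mathsf X$-computable* if there is a language $L\in\mathsf X$ of pairs $(1^n,z)$, with $z$ an integer in binary, such that:

1. every $n$ occurs in some pair of $L$;
2. every pair of $L$ satisfies $|z2^{-n}-r|\le2^{-n}$.

For $\mathsf X=\mathsf E$, exhaustive search over $z$ shows that this means computability to precision $2^{-n}$ in time $2^{O(n)}$.

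We use four classical results.

- The ordered field of reals has effective quantifier elimination (Tarski 1951). In particular, a real number definable with rational parameters is algebraic.
- Every recursively enumerable relation on positive integers is a projection of the set of positive integer zeros of an integer polynomial (Matiyasevich 1993).
- $\mathsf E$ equals alternating linear space (Chandra et al. 1981).
- $\mathsf{CSL}$ is closed under complement (Immerman 1988; Szelepcsényi 1988).

## 3 The Costs of SQCLP Programs

### 3.1 Arbitrary Programs

**Proposition 3.1 (Approximation from above).** Every finite cost is upper semicomputable. If some proof attains it, then it is algebraic.

*Proof.* A *skeleton* is a finite tree of clauses in which each variable of each clause occurrence is assigned a term built from constructors and fresh real unknowns. Skeletons can be enumerated, and every ground proof instantiates one.

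Fix a query $A$. For each skeleton, the set of $d$ for which it can be instantiated to a proof of $A\sharp d$ is effectively definable over the reals with rational parameters. By quantifier elimination, we can enumerate the rationals that exceed some member of one of these sets. These are the rationals greater than the cost. An attained cost is the minimum of one such set, so it is algebraic. ∎

**Theorem 3.1 (Costs of arbitrary programs).** The costs of programs are exactly the nonnegative upper semicomputable reals. Bounded monadic programs with thresholds already produce all of them.

*Proof.* One inclusion is Proposition 3.1. Let $r\ge0$ be upper semicomputable. Choose an integer polynomial $Q$ such that, for positive integers $n_1,n_2$, we have $n_1/n_2>r$ iff $Q(n_1,\dots,n_l)=0$ for some positive integers $n_3,\dots,n_l$. Put
$$\widetilde Q=(X_1\cdots X_l)^{\deg Q}\,Q(1/X_1,\dots,1/X_l).$$
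Take the following clauses, with all variables confined to $[0,K]$ for an integer $K>r+1$:
$$near(0)\leftarrow\qquad\quad inv(1)\leftarrow\qquad\quad inv(X)\leftarrow X(1+Y)=Y,\ inv(Y)$$
$$goal\leftarrow inv(X_1)\sharp0,\ \dots,\ inv(X_l)\sharp0,\ \widetilde Q=0,\ YX_1=X_2,\ near(Y).$$
At level $0$, the predicate $inv$ holds exactly for the reciprocals of positive integers. So $Y$ in the last clause ranges over the rationals in $(r,K]$. Since $near(y)\sharp d$ holds iff $|y|\le d$, the cost of $goal$ is $r$. ∎

### 3.2 Approximating the Costs of Plain Programs

Without thresholds, rounding all the atoms of a proof increases its level by a single rounding error, however deep the proof is. This lets us adapt the grid abstraction of Asarin and Bouajjani (2001) and Blanc and Bournez (2023).

**Proposition 3.2 (Upper bounds).** The costs of plain programs are $\mathsf E$-computable. The costs of linear plain programs are $\mathsf{CSL}$-computable.

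*Proof.* Let $r=\mathrm{cost}_{\mathcal P}(A)$ be finite. Then all arguments of $A$ are numbers. Fix an integer $K>r+1$ that bounds the absolute values of all variables and numerals in $\mathcal P$ and $A$. Let $N$ be a common denominator of the attenuation factors.

Given $n$, put $h=2^{-n}$. Write $\lfloor B\rfloor$ for the atom $B$ with its arguments rounded down to multiples of $h$. For $u\in h\mathbb Z\cap[0,K]$ we define a propositional Horn program $H(n,u)$. Its letters are the pairs $[B,d]$, where $B$ has a defined predicate of $\mathcal P$ and arguments in $h\mathbb Z\cap[-K,K]$, and $d=u-j/N\ge0$ for some $j\in\mathbb N$. It contains the clause
$$[\lfloor B\rfloor,d]\leftarrow[\lfloor B_1\rfloor,d-\alpha],\dots,[\lfloor B_l\rfloor,d-\alpha]$$
whenever $B$ has arguments in $[-K,K]$ and some (DA) step infers $B\sharp d$ from the defined premises $B_i\sharp(d-\alpha)$ and from valid primitive and equational premises. We claim:

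1. If $\mathcal P\vdash A\sharp u$, then $H(n,u)$ derives $[\lfloor A\rfloor,u]$.
2. If $H(n,u)$ derives $[\lfloor B'\rfloor,d]$, then $\mathcal P\vdash B'\sharp(d+h)$.

For (1), round every defined atom of the proof. For (2), use induction on the derivation. Its last clause comes from a step with conclusion $B\sharp d$, where $\lfloor B\rfloor=\lfloor B'\rfloor$. The head of the same clause instance is within $d+h$ of $B'$. Its defined body atoms hold at level $d-\alpha+h$ by induction, and its other body atoms hold at that level too. As there are no thresholds, (DA) gives $B'\sharp(d+h)$.

Let $u_n$ be the least $u$ for which $H(n,u)$ derives $[\lfloor A\rfloor,u]$. By (1), it exists and $u_n\le r+h$. By (2), $r\le u_n+h$. It remains to recognize the pairs $(1^n,2^nu_n)$.

For each clause of $\mathcal P$, the condition that generates clauses of $H(n,u)$ is a fixed first-order formula in $h$, $d$ and the rounded arguments. Eliminate its quantifiers once. It can then be tested by evaluating fixed polynomials on rationals of $O(n)$ bits, in polynomial time and linear space. Since $H(n,u)$ has size $2^{O(n)}$, we can compute $u_n$ in time $2^{O(n)}$.

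If $\mathcal P$ is linear, derivability in $H(n,u)$ is reachability in a graph whose vertices have $O(n)$ bits. So derivability and its complement are both in nondeterministic space $O(n)$. Reusing space, we can verify success at a proposed $u$ and failure at all smaller ones. ∎

### 3.3 Calibrated Words and Sweeping Machines

We now prepare the converse. Fix $\mathsf X\in\{\mathsf E,\mathsf{CSL}\}$ and an $\mathsf X$-computable $r\in[0,1)$.

For a word $a=a_1\cdots a_m$ over the digits $\{0,\dots,10\}$, with $m\geq1$, define
$$\omega_0(d)=\frac{7-4^{-m}}3\,d,\qquad \omega_j(d)=4\,\omega_{j-1}(d)-a_j+d\quad(1\le j\le m).\tag{1}$$
These numbers will be the displacements of a stack that is filled with $m$ letters and then read, when every call adds $d$. The digits are corrections applied while reading. Each $\omega_j$ is affine in $d$, and its slope $\gamma_j$ satisfies $\gamma_j+\frac13=4^j(8-4^{-m})/3$. Hence
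$$4^j\le\gamma_j\le3\cdot4^j.\tag{2}$$

**Definition 3.1 (Calibrated words).** The word $a$ is *calibrated* if $-1\le\omega_j(r)\le3$ for $0\le j\le m$.

**Proposition 3.3 (Calibrated words can be computed).** There is a language $\mathit{Cal}\in\mathsf X$ that consists of calibrated words and contains a word of every positive length.

*Proof.* Let $L$ be as in Definition 2.3. For $m\ge1$ and $(1^{2m+4},z)\in L$, let $\rho$ be the point of $[0,1]$ nearest to $z4^{-m-2}$. Then $|\rho-r|\le4^{-m-2}$. Choose successively
$$a_j=\lfloor4\,\omega_{j-1}(\rho)+\rho\rfloor .$$
We have $\omega_0(\rho)\in[0,7/3]$, and $\omega_j(\rho)\in[0,1)$ for $j\ge1$. Therefore $0\le a_j\le10$. By (2), $|\omega_j(r)-\omega_j(\rho)|\le3/16$, so $a$ is calibrated.

Let $\mathit{Cal}$ consist of all words obtained in this way. Every number involved has $O(m)$ bits. Membership is tested by guessing $z$ if $\mathsf X=\mathsf{CSL}$, and by trying all $z$ if $\mathsf X=\mathsf E$. ∎

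Next we need a machine that always carries a calibrated word while it computes a longer one. We write $\Lambda$ for the empty word.

**Definition 3.2 (Sweeping machines).** A *sweeping machine* has a finite set of states and a finite alphabet $\Delta$, with a digit $a(c)\in\{0,\dots,10\}$ attached to each letter $c$. A *configuration* $(q,x,y)$ consists of a state and two words. The initial configuration is $(q_0,\Lambda,\Lambda)$. There are finitely many instructions, of three kinds:

- a *read* $(q,c,c',q')$ leads from $(q,cx,y)$ to $(q',x,c'y)$;
- a *write* $(q,c',q')$ leads from $(q,x,y)$ to $(q',\Lambda,c'y)$;
- a *turn* $(q;q_1,\dots,q_l)$, with $l\in\{1,2\}$, leads from $(q,x,y)$ to all the configurations $(q_i,y,\Lambda)$.

A *run tree* is a finite tree of configurations rooted at the initial one. The children of each inner node are its successors under one applicable instruction. An application of a turn is *good* if the digits of $y$ form a calibrated word.

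**Proposition 3.4 (A machine that stays calibrated).** There is a sweeping machine with the following properties.

- **(a)** Every run tree has a branch from the root to a leaf on which all turns are good.
- **(b)** For every $m\ge1$ there is a run tree in which all turns are good, and in which every branch contains a turn with $|y|=m$ followed immediately by $m$ reads.

If $\mathsf X=\mathsf{CSL}$, all its turns have $l=1$.

*Proof.* For a digit word $a$ of length $m$, let $\hat a$ be the two-track word whose $i$-th letter is $(a_i,a_{m+1-i})$. A word of length $m+1\geq 2$ can be *packed* into $m$ cells by placing two letters in the last cell. The packed words $\hat a$ with $a\in\mathit{Cal}$ form a language in $\mathsf X$.

By tape compression, this language is accepted by a one-tape alternating machine $T$ that stays within its input cells, whose ends are marked. We may assume that each universal configuration has exactly two transitions. If $\mathsf X=\mathsf{CSL}$, we take $T$ without universal states. Call a configuration of $T$ *winning* if it has a finite accepting computation tree.

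A letter $c\in\Delta$ has two flags marking the first and last cells, a pair of digits, a guess track and a work track. The first digit of the pair is $a(c)$.

In a *pass*, the machine reads all of $x$, possibly performs one write, and then turns. The flags tell it when $x$ ends. A pass reverses the word, so we let it also exchange the two flags and the two digits in each output letter. A pass that copies the digit tracks $\hat a$ then produces $\hat a$ again. Two passes, the second of which only copies, form a *round*. A round can apply any nondeterministic letter-to-letter finite transducer; an unsuccessful choice gets stuck before turning.

The machine starts by writing one cell with digit tracks $\hat a$, where $a\in\mathit{Cal}$ has length one, and turning. It then repeats three steps.

1. One round puts an arbitrary packed word $g$ on the guess track, and the initial configuration of $T$ for $g$ on the work track.
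2. Further rounds simulate $T$ on the work track and preserve the other tracks. Existential transitions are chosen by the transducer. Before a universal transition, a copying round ends in a turn with two states, which prescribe the two transitions.
3. After a round has found an accepting state of $T$, one more round replaces the digit tracks by the unpacked $g$. It uses a write for the extra cell and updates the flags.

For (a), descend from the root. At a binary turn whose simulated configuration is not winning, choose a transition to a configuration that is not winning. At other binary turns, choose arbitrarily. If a word $g$ not accepted by $T$ is guessed on this branch, all later simulated configurations are non-winning, and step 3 is not reached again. So at every turn on the branch, the digit tracks are $\hat a$ for some $a\in\mathit{Cal}$.

For (b), always guess a word accepted by $T$ and follow a finite accepting tree. Each repetition increases the length by one on every branch. Stop each branch after it has completely read a word of length $m$. ∎

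### 3.4 Programs with a Prescribed Cost

Take the machine of Proposition 3.4 and a new letter $*\notin\Delta$. Vectors will be indexed by $\Delta\cup\{*\}$. We write $\mathbf e_c$ for the unit vectors and $\mathbf 1$ for the all-ones vector. Encode words by
$$\langle\Lambda\rangle=0,\qquad\langle cx\rangle=12\,\mathbf e_c+\tfrac14\langle x\rangle .$$
All coordinates of $\langle x\rangle$ lie in $[0,16)$. Coordinate $c$ is at least $12$ if $x$ begins with $c$, and is less than $4$ otherwise.

The program $\mathcal P_r$ has a predicate $p_q(U,V)$ for each state $q$, where $U$ and $V$ are vectors of variables confined to $[-50,50]$. Its clauses are:

| Origin | Clause |
|---|---|
| start | $goal\leftarrow p_{q_0}(0,0)$ |
| read $(q,c,c',q')$ | $p_q(U,V)\leftarrow U_c\ge8,\ p_{q'}\big(4U-48\mathbf e_c-a(c)\mathbf 1,\ \tfrac14V+12\mathbf e_{c'}\big)$ |
| write $(q,c',q')$ | $p_q(U,V)\leftarrow p_{q'}\big(0,\ \tfrac14V+12\mathbf e_{c'}\big)$ |
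| turn $(q;q_1,\dots,q_l)$ | $p_q(U,V)\leftarrow p_{q_1}(V,0),\dots,p_{q_l}(V,0)$ |
| exit, for each $q$ | $p_q(U,V)\leftarrow U_*\ge8$ |

The program is plain, and it is linear if $\mathsf X=\mathsf{CSL}$. A branch of a proof can end only by appearing to read the letter $*$, which is never written.

Follow a branch of a run tree with the corresponding clauses, and match each call by adding exactly $d$ to every argument. We call the resulting values of $(U,V)$ the *$d$-values*; they are defined regardless of guards and bounds. Induction along the branch shows that at a configuration $(q,x,y)$ they are
$$U=\langle x\rangle+\omega\mathbf 1,\qquad V=\langle y\rangle+\frac{4-4^{-|y|}}{3}\,d\,\mathbf 1.\tag{3}$$
Here $\omega=d$ at the root and after a write. After a good turn followed by $j$ reads, $\omega=\omega_j(d)$, computed by (1) from the digits of the turned word. Indeed, the turn adds $d$ to the displacement of $V$, which gives $\omega_0(d)$. Each read then applies the recursion in (1), because $4\langle cx\rangle-48\mathbf e_c=\langle x\rangle$.

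**Proposition 3.5 (Failure at level $r$).** $\mathcal P_r\nvdash goal\sharp r$.

*Proof.* Suppose there is a proof. Label its call $p_{q_0}(0,0)$ with the initial configuration. Whenever a labelled call uses the clause of an instruction applicable to its label, label its defined children with the successor configurations. This produces a run tree.

Writes and turns are always applicable in their state. So at each leaf $(q,x,y)$ of this run tree, the proof uses an exit clause or an inapplicable read. In both cases it satisfies $U_c\ge8$ for a letter $c$ with which $x$ does not begin.

By property (a), some branch has only good turns. The arguments of all calls are nondecreasing functions of $(U,V)$, and a match adds at most $r$ to each argument. By induction along this branch, the head variables in the proof are coordinatewise at most the $r$-values. For these, $\omega\le3$. At the leaf, (3) therefore gives
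$$U_c\le\langle x\rangle_c+3<7,\tag{4}$$
a contradiction. ∎

**Proposition 3.6 (Success above level $r$).** If $r<d<1$, then $\mathcal P_r\vdash goal\sharp d$.

*Proof.* Choose $m\geq1$ with $4^m(d-r)\ge9$, take the run tree of property (b), and use the $d$-values throughout.

By (2), $\omega_j(d)\ge\omega_j(r)\ge-1$. Thus $U_c\ge11$ at every read of a letter $c$, and its guard holds. Every branch reaches a node with
$$\omega=\omega_m(d)\ge-1+4^m(d-r)\ge8 .$$
Cut each branch at its first node with $\omega\ge8$. There $U_*=\omega$, so the guard of the exit clause holds.

At a retained node, either $\omega<7/3$, or $\omega$ was obtained by a read from a value below $8$. Hence $-1\le\omega<33$. By (3), all head variables lie in $[-1,49]$. The bounds hold, and we have a proof. ∎

Together with Subsection 3.2, this gives our main theorem.

**Theorem 3.2 (Costs of plain programs).**

1. The costs of plain programs are exactly the nonnegative $\mathsf E$-computable reals.
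2. The costs of linear plain programs are exactly the nonnegative $\mathsf{CSL}$-computable reals.

In both cases, programs with affine constraints and zero attenuation factors suffice.

*Proof.* The upper bounds are Proposition 3.2. For $0\le r<1$, Propositions 3.5 and 3.6 give $\mathrm{cost}_{\mathcal P_r}(goal)=r$. For larger $r$, choose $k$ with $r/2^k<1$. This number is again $\mathsf X$-computable. In its program, multiply all bounds and all constant terms of the affine expressions and guards by $2^k$. This scales every proof, and hence the cost, by $2^k$. ∎

For instance, $\pi$ is the cost of a linear plain program with affine constraints. By Proposition 3.1, no proof attains this cost. Theorems 3.1 and 3.2 also show that thresholds cannot be eliminated from bounded programs, because some upper semicomputable reals are not computable. Whether nonlinear recursion produces new costs is equivalent to a question of complexity theory.

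**Corollary 3.1 (Linear and nonlinear recursion).** Plain programs and linear plain programs have the same set of costs iff every unary language in $\mathsf E$ is context-sensitive.

*Proof.* Suppose the sets coincide, and let $M\in\mathsf E$ be unary. The number $\sum_{n\ge1,\,1^n\in M}4^{-n}$ is $\mathsf E$-computable, hence $\mathsf{CSL}$-computable through some language $L$. For $n\ge1$ and any $(1^{2n+2},z)\in L$, we have $1^n\in M$ iff $\lfloor(z+1)/4\rfloor$ is odd. So $M\in\mathsf{CSL}$.

Conversely, let $r$ be $\mathsf E$-computable, with integers $z_n$ computable in time $2^{O(n)}$ and $|z_n-2^nr|\le1$. Then $|z_{n+1}-2z_n|\le3$. The seven unary languages $\{1^n\mid z_{n+1}-2z_n=i\}$, for $|i|\le3$, lie in $\mathsf E$. If they lie in $\mathsf{CSL}$, we can compute $z_n$ in nondeterministic linear space by guessing and verifying the successive differences. ∎

### 3.5 Monadic Programs

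Example 2.1 obtains a transcendental cost from one binary predicate. For plain programs, this arity cannot be lowered.

**Theorem 3.3 (Costs of monadic plain programs).** The costs of monadic plain programs are exactly the nonnegative real algebraic numbers.

*Proof.* Let $r\ge0$ be the only root of an integer polynomial $Q$ in a bounded rational interval $I$. The clauses $near(0)\leftarrow$ and $goal\leftarrow Y\in I,\ Q(Y)=0,\ near(Y)$ give cost $r$.

Conversely, let $r=\mathrm{cost}_{\mathcal P}(A)$ be finite and irrational, and take $K$ and $N$ as in Proposition 3.2. Choose $J\in\mathbb N$ and rationals $d_1,d_2$ with
$$J/N<d_1<r<d_2<(J+1)/N,$$
and put $\delta=d_1-J/N$. For $d\in[d_1,d_2]$, a proof of $A\sharp d$ uses only the levels $d-j/N$ with $0\le j\le J$. All of these are at least $\delta$.

For a unary predicate $p$, let
$$I_{p,j}=\{x\in\mathbb R\mid\mathcal P\vdash p(x)\sharp(d-j/N)\}.$$
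For a nullary predicate, let $I_{p,j}$ be the corresponding truth value. This is the least family closed under (DA) at these levels.

By the form of (DA), each set $I_{p,j}$ is a union of intervals of radius $d-j/N$ with centres in $[-K,K]$. Each of its components has length at least $2\delta$. So it has at most $\nu=\lceil(K+d_2)/\delta\rceil$ components, and this bound does not depend on $d$.

Consequently, $\mathcal P\nvdash A\sharp d$ iff there is a family that is closed under (DA), omits $A$ at index $j=0$, and in which every set is a union of at most $\nu$ bounded intervals. Such a family is described by a fixed number of real endpoints and Boolean choices. Its existence is therefore a first-order condition on $d$ with rational parameters. The supremum of the $d\in[d_1,d_2]$ that satisfy this condition is $r$. Thus $r$ is definable, and hence algebraic. ∎

### 3.6 Critical Noise Levels of Piecewise Affine Maps

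A *rational system* consists of a cube $[-K,K]^k$ with $K$ rational, two rational points $s,t$ in it, and a continuous map $F$ of the cube to itself. We require $F$ to be affine with rational coefficients on each of finitely many rational polyhedra that cover the cube.

A *$d$-chain* is a sequence $s=x_0,\dots,x_n=t$ in the cube, with $n\ge1$ and $\|x_{j+1}-F(x_j)\|_\infty\le d$ for all $j<n$. The *critical noise level* is the infimum of the $d$ for which a $d$-chain exists. It is a value of the Conley barrier studied by Pageault (2009).

**Corollary 3.2 (Critical noise levels).** The critical noise levels of rational systems, over all dimensions, are exactly the nonnegative $\mathsf{CSL}$-computable reals.

*Proof.* Given a system, take the clause $reach(X)\leftarrow X=t$. For each polyhedron $R$ with affine map $f$, add $reach(X)\leftarrow X\in R,\ reach(f(X))$. Confine $X$ to the cube. This linear plain program proves $reach(F(s))\sharp d$ iff a $d$-chain exists, so Theorem 3.2 gives one inclusion.

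For the other inclusion, the value $0$ is trivial, and by scaling we may assume $0<r<1$. We let the noise select the clauses of the linear program $\mathcal P_r$.

Number its clauses, giving the start clause number $0$. Clause $i$ has a head predicate $\mathrm{hd}(i)$, a body predicate $\mathrm{bd}(i)$ and an affine map $f_i$ that sends $Z=(U,V)$ to the arguments of the call. We take $f_0=0$. For exit clauses we take $f_i=0$ and let $\mathrm{bd}(i)$ be a new symbol $end$.

Put $\sigma(x)=\min(1,\max(0,x-7))$. Let $g_i(Z)=\sigma(U_c)$ if clause $i$ has the guard $U_c\ge8$, and let $g_i=1$ otherwise. Choose distinct rationals $w_i\in(0,r)$ and rational tent functions $\phi_i:\mathbb R\to[0,1]$ with $\phi_i(w_i)=1$ and disjoint supports.

The cube has $K=50$ and coordinates $(Z,\ell,w)$, with one coordinate $\ell_p$ for each predicate and for $end$. Define $F(Z,\ell,w)=(Z',\ell',0)$ by
$$Z'=\max\Big(-50\cdot\mathbf 1,\ \max_i\min\big(f_i(Z),\,(100\,\phi_i(w)-50)\mathbf 1\big)\Big),$$
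$$\ell'_p=8\max_{i:\ \mathrm{bd}(i)=p}\min\big(\phi_i(w),\,\sigma(\ell_{\mathrm{hd}(i)}),\,g_i(Z)\big).$$
Operations on vectors are coordinatewise, and an empty maximum is $0$. With $s=(0,8\mathbf e_{goal},w_0)$ and $t=(0,8\mathbf e_{end},0)$, this is a rational system.

Let $r<d<1$ and take the proof built in Proposition 3.6. Represent its start clause by $s$. Represent each later use of a clause $i$ with head values $Z$ by the point $(Z,8\mathbf e_{\mathrm{hd}(i)},w_i)$. The map $F$ sends this point to $(f_i(Z),8\mathbf e_{\mathrm{bd}(i)},0)$. So these points, followed by $t$, form a $d$-chain.

Now suppose there is an $r$-chain. If $\ell_p>7$ at $x_{j+1}$, then $\ell'_p>0$ in $F(x_j)$. So there is a clause $i$ with $\mathrm{bd}(i)=p$ such that, at $x_j$, we have $\phi_i(w)>0$, $\ell_{\mathrm{hd}(i)}>7$ and $g_i(Z)>0$. Working backwards from $t$, we obtain a sequence of clauses from the start clause to an exit clause. Each guard holds in the weaker form $U_c>7$. Since the other tent functions vanish, the $Z$-components satisfy
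$$Z_{j+1}\le\max(-50\cdot\mathbf 1,\,f_i(Z_j))+r\mathbf 1 .$$

Follow this sequence in the machine up to its first exit clause or inapplicable read. All turns on the way are good, by property (a). The $r$-values are at least $-1$, so the same induction as in Proposition 3.5 bounds $Z_j$ by the $r$-values for $j\geq 1$. At the last step, (4) gives $U_c<7$, a contradiction. ∎

## 4 Conclusions

For the instance of SQCLP with distance as proximity, we have identified the optimal qualification values of four classes of programs. Thresholds, nonlinear recursion and arity each determine which numbers occur. The results also support the use of sets of observables as interpretations: whenever a cost is transcendental, the least model contains no optimal observable for the query.

The closest earlier work relates to ours as follows.

1. *Perturbed reachability.* Asarin and Bouajjani (2001) show that reachability under arbitrarily small perturbations is co-recursively enumerable for piecewise affine maps. Blanc and Bournez (2023) and Blanc (2026) relate reachability in robust systems to PSPACE. Proposition 3.2 extends the underlying grid argument to proof trees with attenuation. The lower bounds in the first two papers concern decision problems with vanishing noise. In Theorem 3.2 and Corollary 3.2, one fixed system at a fixed noise level has to determine all the digits of a prescribed number. We know of no earlier characterization of these numbers.
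2. *Transcendental thresholds.* Luca et al. (2022) prove the transcendence of certain series that arise in reachability problems for controlled linear systems. Example 2.1 also obtains a threshold as the sum of a series. Corollary 3.2 describes all the thresholds of our piecewise affine systems.
3. *Ingredients of the construction.* Encoding stacks as real numbers is standard (Moore 1990; Koiran et al. 1994). Using one coordinate per letter follows the principle of codes that detect all errors of one sign (Berger 1961). The new ingredient is calibration, by which a program makes its errors one-sided using approximations of its own cost.
4. *Realization theorems.* The form of our statements follows Hochman and Meyerovitch (2010), who identify the entropies of multidimensional shifts of finite type with the nonnegative upper semicomputable reals.

The arity of $\mathcal P_r$, and the dimension in Corollary 3.2, depend on $r$. We leave open the description of the costs for each fixed arity $k\ge2$. Our construction also uses the fact that all arguments can be increased by $d$ simultaneously. It would be interesting to know whether Corollary 3.2 holds for Euclidean noise, where this is not possible.
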